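# Isotropic Exploration on the Constraint Manifold: A Four-Corner Threshold in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—A safe action space guarantees that random actions violate no constraint, but not that they keep exploring. We ask whether an agent that sends centred, isotropic noise through the continuous-time ATACOM controller keeps returning to the interior of its safe set. We answer this for fully actuated, driftless planar systems with a compact connected safe set, smooth transversal constraints, and smooth slack functions of positive slope. In the diffusion limit, with the standard tangent basis, the answer depends only on the number $m$ of corners of the outer boundary. If $m\le3$, the distance to that boundary tends to zero almost surely. If $m\ge4$, the agent revisits every region forever, but its expected time in a compact interior region up to time $t$ is only $t^{\gamma/2+o(1)}$, where $\gamma<1$ is given by an explicit eigenvalue problem. For $m\ne4$, the same recurrence criterion holds when each action is held for a sufficiently short time. For the diffusion we also optimize over all smooth orthonormal tangent bases. Without obstacles, every basis is transient if $m\le3$, and the best exponent is exactly $1/2-2/m$ if $m\ge4$. If there is an obstacle, winding the basis once around it gives recurrence.

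**Index Terms**—Safe Exploration, Constraint Manifold, Recurrence, Degenerate Diffusion

## I. Introduction

A robot that learns on hardware must try actions whose value it does not yet know, and must stay safe while doing so. The ATACOM method of Liu, Bou-Ammar, Peters and Tateo [1], [2] separates these two tasks. Slack variables turn the safe set into a manifold, and each action is read as a vector of coordinates in a smoothly varying tangent basis. Under the assumptions of [1], any stochastic policy is then safe.

Until the reward gives useful information, such a policy is essentially noise. The safety theorem says that the resulting random motion never crosses the boundary. It leaves open whether the motion, once close to the boundary, ever comes back.

In this paper we answer that question for fully actuated, driftless planar systems with centred, isotropic noise (Assumptions 1–3). The mechanism is geometric. In the metric that ATACOM induces, each corner opens into an infinite flat quadrant, whatever its angle. An outer boundary with $m$ corners therefore becomes a cone of angle $m\pi/2$, while its normal turns by $2\pi$ relative to the tangent basis. The mismatch creates a drift toward the boundary with total flux $2\pi-m\pi/2$. The contributions are as follows.

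1. We prove that the diffusion limit of the exploration process is recurrent if and only if $m\ge4$. Angles, curvatures, obstacles and slack gains do not affect this criterion. For $m\neq4$ it also holds for actions held over short intervals (Theorem 2).
2. We compute the growth exponent of the expected time spent in the interior, and show that it is always below $1/2$ (Theorem 3).
3. For the diffusion in a safe set without obstacles, we show that no smooth orthonormal basis is recurrent when $m\le3$, and that the optimal exponent is $1/2-2/m$ when $m\ge4$ (Theorem 4).
4. We show that one obstacle suffices to make the diffusion recurrent by a change of reference frame. With the standard basis, one extra decoupled joint with limits always makes it transient (Propositions 1 and 2).

Section II reviews earlier work and Section III states the problem. Section IV analyzes the standard basis, Section V gives the extensions, and Section VI discusses the scope of the results.

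## II. Related Work

ATACOM was introduced in [2]. The analysis in [1] establishes safety for piecewise constant random actions and selects the tangent basis by Rheinboldt's Procrustes method [3]. Magliano et al. [4] observe that the controller also damps actions pointing away from a constraint, which makes the boundary hard to leave. They propose a directional variant and evaluate it in simulation. To our knowledge, no recurrence criterion has been given for either controller.

For linear constraints and linear slack functions, the metric studied below is that of the soft-threshold Dikin walk [5]. Such samplers impose a target distribution through a Metropolis filter or a correcting drift [6]. ATACOM has neither.

The closest mathematical work concerns diffusions with invariant boundaries. Freidlin and Koralov [7] classify smooth invariant surfaces as attracting or repelling through an eigenvalue problem; see also [8]. We treat boundary components without corners by their kind of argument. Bakhtin, Raquépas and Young [9] classify diffusions in polygons, assuming that the linearized Stratonovich drift has nonzero eigenvalues at every vertex. Our Stratonovich drift is identically zero, so this hypothesis fails at every corner. The outcome is then decided by the boundary as a whole, and the occupation times grow with fractional exponents.

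Test functions of the form $r^af(\phi)$ come from the theory of Brownian motion with oblique reflection or polar drift [10], [11]. Their use for random walks is developed in [12]. The level-set argument in Section V adapts the symmetrization method used in [13] for exit times under incompressible drift.

## III. Preliminaries and Problem Statement

**a) The ATACOM controller.** Let $\mathcal C=\{s\in\mathbb R^2:k_i(s)\le0,\ i=1,\dots,K\}$ be the safe set, and let $D$ be its interior.

**Assumption 1.** The set $\mathcal C$ is nonempty, compact and connected, and the $k_i$ are smooth near $\mathcal C$. At each point of $\mathcal C$, the gradients of the vanishing constraints are linearly independent.

The last condition is the rank assumption of [1]. A *corner* is a point of $\mathcal C$ where two constraints vanish. The boundary consists of one outer curve and finitely many curves surrounding *obstacles*. A boundary component $\Gamma$ has $m_\Gamma\in\{0,2,3,\dots\}$ corners, which divide it into *edges*. We write $m$ for the number of corners of the outer curve.

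**Assumption 2.** The dynamics are $\dot s=G(s)u_s$, where $G$ is a smooth $2\times2$ matrix on $\mathbb R^2$ with $\det G>0$. Each slack function $\alpha_i$ is smooth on $[0,\infty)$ and positive on $(0,\infty)$, with $\alpha_i(0)=0$ and $\beta_i:=\alpha_i'(0)>0$.

The linear and exponential slack functions of [1] both qualify. On the constraint manifold, the slacks are $\mu_i=-k_i(s)$. Put $A=\operatorname{diag}(\alpha_i(\mu_i))$ and $J_u=[J_kG\ \ A]$, where $J_k$ is the constraint Jacobian. The drift compensation and contraction terms vanish, so the controller is

$$
\begin{bmatrix}u_s\\u_\mu\end{bmatrix}=B_u\,u .
$$

By a *basis* we mean any smooth choice on $D$ of a matrix $B_u$ whose columns are an orthonormal basis of $\ker J_u$. The *standard basis* of [1] minimizes $\|B_u^\top T-I\|_F$ for the reference frame $T=[I\ \ 0]^\top$. Every basis gives a closed loop

$$
\dot s=X_u(s):=u_1X_1(s)+u_2X_2(s).
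$$

**b) A capacity inequality.** Section V uses the following classical result [14].

**Theorem 1** (Carleman, Szegő). *Let $\varphi$ be a compactly supported Lipschitz function on $\mathbb R^2$. If $\varphi=1$ on a set of area $A_0>0$ and $\{\varphi\ne0\}$ has area $A_1$, then $\int|\nabla\varphi|^2\ge4\pi/\log(A_1/A_0)$.*

**c) Problem statement.** We model an uninformed policy as follows.

**Assumption 3.** The actions are independent and identically distributed. They are bounded, have mean zero and covariance $I$, and have a density that is bounded below near $0$.

Independent centred Gaussians of equal variance, passed through $\tanh$, satisfy this after rescaling. As in the switched system of [1], each action is held for a time $h$ while the controller acts continuously. The states at the switching times form the *sampled process*. We assign duration $h^2$ to each step and keep the process constant between steps. On this time scale, its limit as $h\to0$ is the *diffusion*

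$$
ds_t=X_1\circ dw^1_t+X_2\circ dw^2_t,
$$

with generator $L/2$, where $L=X_1^2+X_2^2$. We analyze both processes directly and do not use this convergence. The diffusion is killed if it reaches $\partial D$, which will turn out not to happen for the standard basis.

Fix $s_0\in D$. For compact $Q\subset D$ with nonempty interior, set

$$
N_Q(t)=\mathbb E\int_0^t\mathbf 1_Q(s_\tau)\,d\tau .
$$

**Definition 1.** The process is *recurrent* if it almost surely visits every nonempty open subset of $D$ at arbitrarily large times. It is *transient* if $N_Q(\infty)<\infty$ for every $Q$.

The problem is to decide between these cases and to find the growth of $N_Q$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## IV. Methods

We first identify $X_1,X_2$ as an orthonormal frame of a complete metric, and describe this frame near the boundary. We then build Lyapunov functions that apply to both processes. Unless stated otherwise, the basis is the standard one.

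### A. Closed Form of the Tangent Basis

**Lemma 1.** *Let $W=A^{-1}J_kG$ and $H=I+W^\top W$. The bases correspond to smooth maps $R:D\to O(2)$ through*

$$
[X_1\ X_2]=GH^{-1/2}R .
$$

*The reference frame $TR$ selects the basis $R$, so the standard basis has $R=I$. For every basis, $X_1,X_2$ are orthonormal in the complete metric*

$$
g=(GG^\top)^{-1}+\sum_i dz_i^2,\qquad z_i=\int_{\mu_i}^{1}\frac{d\mu}{\alpha_i(\mu)} .
$$

*Proof.* The kernel of $J_u$ is $\{(v,-Wv)\}$. Its orthonormal bases are $[I\ \ {-W^\top}]^\top H^{-1/2}R'$ with $R'\in O(2)$. For the reference $TR$, the Procrustes problem maximizes $\operatorname{tr}(H^{-1/2}RR'^\top)$. Since $H^{-1/2}$ is positive definite, the unique maximizer is $R'=R$.

Orthonormality follows from $G^\top gG=H$. The metric is complete because each $z_i$ is $1$-Lipschitz and tends to infinity as $\mu_i\to0$. ∎

In particular, each sampled step stays in $D$ and has $g$-length $h|u|$. With respect to $g$,

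$$
L=\Delta_g+b,\qquad b=\nabla_{X_1}X_1+\nabla_{X_2}X_2 .
$$

Rotating a positively oriented frame through an angle $\vartheta(s)$ changes the drift by

$$
b\ \longmapsto\ b+(X_1\vartheta)X_2-(X_2\vartheta)X_1=b+\nabla^\perp\vartheta, \tag{1}
$$

where $\perp$ denotes rotation by $+\pi/2$.

Both processes have the following accessibility property. For compact $Q'\subset D$ and nonempty open $O\subset D$, there are $t_0,p>0$ such that

$$
\mathbb P_s(s_{t_0}\in O)\ge p\qquad\text{for all }s\in Q'. \tag{2}
$$

For the diffusion, this follows from ellipticity and the connectedness of $D$. For the sampled process, the map from $u$ to the next state has invertible differential $h[X_1\ X_2]$ at $u=0$. On compact sets, the transition kernel therefore dominates a multiple of Lebesgue measure on a ball of fixed radius about the current state. Chaining these balls gives (2).

We use two consequences of (2). By the conditional Borel–Cantelli lemma, a path that visits a compact set at arbitrarily large times almost surely does the same for every nonempty open set. Also, $N_{Q'}(t)\le p^{-1}N_Q(t+t_0)$, so growth exponents do not depend on $Q$.

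### B. Geometry Near the Boundary

Orient each component $\Gamma$ with $D$ on its left, and regard $n_i=G^\top\nabla k_i$ as a complex number. We assign a *charge* $\delta$ to each edge and each corner:

- On an edge where $k_i=0$, the charge is the increment of $\arg n_i$ along the edge. A component without corners counts as one closed edge.
- At a corner with incoming constraint $k_1$ and outgoing constraint $k_2$, the charge is $\angle(n_1,n_2)-\pi/2$. The angle lies in $(0,\pi)$.

The charges on $\Gamma$ add up to

$$
\Phi_\Gamma=2\pi\nu_\Gamma-\Theta_\Gamma,\qquad \Theta_\Gamma:=m_\Gamma\pi/2, \tag{3}
$$

where $\nu_\Gamma$ is the winding number of the $n_i$, interpolated linearly at the corners. Since $G$ is defined on the whole plane, it can be deformed to $I$ through invertible matrix fields. Hopf's theorem on turning tangents then gives

$$
\nu_\Gamma=1\ \text{ for the outer curve},\qquad \nu_\Gamma=-1\ \text{ for an obstacle}. \tag{4}
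$$

Apart from (4), the lemmas below need $G$ only near $\mathcal C$. We drop the subscript $\Gamma$ when one component is fixed. The symbol $\mathcal E$ denotes a term that is $O(e^{-cr})$ together with each of its derivatives, where $r$ is the radial coordinate in the chart being used.

**Lemma 2.** *(a) Suppose $\Gamma$ has corners. A neighbourhood of $\Gamma$ in $D$ can be identified with the part $\{r>r_0\}$ of the flat cone with polar angle $\phi\in\mathbb R/\Theta\mathbb Z$, with $r\to\infty$ at $\Gamma$. There are $2m_\Gamma$ rays $\phi=\phi_j$, one for each edge and each corner, with disjoint conic neighbourhoods $U_j$, such that the following hold.*

- *In positively oriented Cartesian coordinates $(\xi,\eta)$ on $U_j$, with the ray as the positive $\xi$-axis, the frame is the rotation through an angle $\theta_j(\eta)$, up to $\mathcal E$. The function $d_j=-\theta_j'$ and its derivatives decay exponentially in $|\eta|$, and $\int d_j\,d\eta=\delta_j$.*
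- *Outside any conic neighbourhoods of the rays, the frame is a locally constant orthonormal frame plus an error whose derivatives of order $l\ge0$ are $O(r^{-1-l})$.*

*Consecutive edge rays are $\pi/2$ apart. The ray of a corner makes the angle $\arctan(\beta_1/\beta_2)$ with the ray of its incoming edge.*

*(b) Suppose $\Gamma$ has no corners. Near $\Gamma$ there are coordinates $z>z_*$ and $x\in\mathbb R/\ell\mathbb Z$ in which the frame is a rotation through $\theta(x)$, up to terms that decay exponentially in $z$ with their derivatives. The function $d=-\theta'$ satisfies $\oint d\,dx=\Phi$.*

*Proof.* The function $\beta_i/\alpha_i(\mu)-1/\mu$ is smooth at $0$. Hence both $\mu_i$ and $\alpha_i(\mu_i)$ equal $e^{-\beta_iz_i}$ times a smooth positive function of $\mu_i$.

*Corner charts.* Near a corner use $(z_1,z_2)$. The tensor $g-dz_1^2-dz_2^2$ is smooth in $(\mu_1,\mu_2)$ up to the boundary. Thus, for fixed small $\varepsilon>0$,

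$$
g=dz_1^2+dz_2^2+\mathcal E\qquad\text{on the sector }\ \varepsilon<z_2/z_1<1/\varepsilon .
$$

*Edge charts.* Consider an edge where $k_1=0$, preceded by a constraint $k_0$ and followed by $k_2$. Choose coordinates $(\mu_1,\sigma)$, $0\le\sigma\le1$, on a collar of the closed edge, with $\sigma=\mu_0$ near its start and $\sigma=1-\mu_2$ near its end. Let $x(\sigma)\in\mathbb R$ be arclength on the edge for the tensor $g-dz_1^2$.

Then $d\sigma/dx$ is a smooth function of $\sigma$ with simple zeros at $0$ and $1$. Also $g=dz_1^2+dx^2+O(\mu_1)$, with the same bound for derivatives in $(z_1,x)$. The error is therefore $\mathcal E$ on the sector $|x|<2\varepsilon z_1$. On the overlaps with the adjacent corner sectors,

$$
x=z_2+\text{const}+\mathcal E\qquad\text{and}\qquad x=-z_0+\text{const}+\mathcal E .
$$

*The frame.* In either chart, call the coordinates $y$, write the metric as $\hat g=I+\mathcal E$, and put $P=(\partial y/\partial s)G$. Then $\det P>0$ and $H=P^\top\hat gP$. The frame $PH^{-1/2}$ is $\hat g^{-1/2}$ times the orthogonal polar factor of $\hat g^{1/2}P$.

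Read the rows of $P$ as complex numbers $p_1,p_2$. The polar factor of $P$ is the rotation through $-\arg(p_1-\mathrm ip_2)$, and

$$
|p_1-\mathrm ip_2|^2=\|P\|_F^2+2\det P\ge\|P\|_F^2 .
$$

All derivatives of $P$ are $O(\|P\|)$. A perturbation of $P$ of relative size $\mathcal E$ therefore changes this angle by $\mathcal E$.

At a corner, $p_i=e^{\beta_iz_i}(a_i+\mathcal E)$, where $a_i$ is a positive multiple of the value of $n_i$ at the corner. Up to $\mathcal E$, the angle is

$$
\theta=-\arg\big(a_1-\mathrm ia_2e^{\beta_2z_2-\beta_1z_1}\big).
$$

It depends only on the signed distance $\eta$ from the ray $\beta_1z_1=\beta_2z_2$. Its derivatives decay exponentially, and $\theta(-\infty)-\theta(+\infty)=\angle(n_1,n_2)-\pi/2$.

On an edge, $p_1=n_1/\alpha_1(\mu_1)$ and $p_2=O(e^{\beta_{\max}|x|})$. Choose $2\varepsilon<\beta_{\min}/\beta_{\max}$, so that $p_2/p_1=\mathcal E$. Up to $\mathcal E$, the angle is $-\arg n_1$ evaluated on the edge at $\sigma(x)$. This has the required form, with $\eta=x$. The same computation with periodic $\sigma$ proves (b).

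*Gluing.* Lay the sectors in cyclic order on the cone, with consecutive edge axes at right angles. They cover a neighbourhood of $\Gamma$, and by the choice of $\varepsilon$ their overlaps avoid the rays. On an overlap, the two maps to the cone differ by a constant vector plus $\mathcal E$. Interpolate between them with a cutoff that depends only on the angle.

The resulting map stays within bounded distance of each chart. Its differential is $I+O(r^{-1})$, and each further derivative gains a factor $r^{-1}$. It is therefore a diffeomorphism for large $r$. The frame is constant up to $\mathcal E$ in the original charts away from the rays, so the second estimate follows. ∎

By (1), the drift on $U_j$ is $b=d_j(\eta)\partial_\xi+\mathcal E$. Up to coefficients of size $\mathcal E$,

$$
L=\partial_\xi^2+\partial_\eta^2+d_j(\eta)\,\partial_\xi . \tag{5}
$$

A ray of positive charge thus pushes the agent toward the boundary, and a ray of negative charge pushes it back.

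### C. Lyapunov Functions

Suppose $\Gamma$ has corners. For $a\in\mathbb R$, define

$$
\Lambda(a)=\max_f\Big\{a^2\!\int f^2+a\sum_j\delta_jf(\phi_j)^2-\int f'^2\Big\},
$$

where $f\in H^1(\mathbb R/\Theta\mathbb Z)$ and $\int f^2+\sum_jf(\phi_j)^2=1$. Write $[f']_j=f'(\phi_j+)-f'(\phi_j-)$.

**Lemma 3.** *The number $\Lambda(a)$ is the only $\Lambda$ for which the problem*

$$
f''+a^2f=\Lambda f\ \text{ between the rays},\qquad [f']_j+a\delta_jf(\phi_j)=\Lambda f(\phi_j) \tag{6}
$$

*has a positive, continuous, periodic solution. If $\Phi\ne0$, then $\Lambda$ has exactly one nonzero root $\gamma_\Gamma$, which lies strictly between $0$ and $-\Phi/\Theta$. If $\Phi=0$, put $\gamma_\Gamma=0$. In both cases $\Lambda<0$ strictly between $0$ and $\gamma_\Gamma$, and $\Lambda>0$ outside the closed interval with these endpoints.*

*Proof.* The embedding $H^1\subset C^0$ is compact, so a maximizer $f\ge0$ exists. It satisfies (6). At a zero of $f$, both one-sided derivatives would vanish, and (6) would force $f\equiv0$. Hence $f>0$. Solutions with different $\Lambda$ are orthogonal in the normalizing inner product, so they cannot both be positive.

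The function $\Lambda$ is an attained maximum of strictly convex functions of $a$. It is therefore strictly convex, and $\Lambda(0)=0$. The constant test function gives

$$
\Lambda(a)\ge\frac{a^2\Theta+a\Phi}{\Theta+2m_\Gamma}.
$$

As $a\to0$, the maximizers satisfy $\int f'^2=O(|a|)$, so they converge uniformly to a constant. It follows that $\Lambda'(0)=\Phi/(\Theta+2m_\Gamma)$.

If $\Phi\ne0$, the displayed bound gives $\Lambda(-\Phi/\Theta)\ge0$. Equality would make a constant solve (6) with $\Lambda=0$ and $a\ne0$, which is impossible. The remaining claims follow from strict convexity. ∎

The function $r^af(\phi)$ has a kink along each ray, whereas the drift in (5) is spread over a strip. The next lemma corrects for this difference.

Fix a probability density $q_0(\eta)$ proportional to $1/\cosh(c\eta)$. Take $c$ so small that $(1+|\eta|)|d_j^{(l)}|\le Cq_0$ for all $j$ and all $l\le3$. Let $q=q_0(\eta)$ on each $U_j$ and $q=0$ elsewhere, and put

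$$
\rho_a=r^{a-2}+r^{a-1}q .
$$

This weight changes by at most a bounded factor over bounded $g$-distances.

**Lemma 4.** *Let $f$ be continuous and periodic, and smooth on each closed arc between the rays. For $a\ne0$, put $F=r^af$ and $e_j=af(\phi_j)$. For $a=0$, put $F=\log r+f$ and $e_j=1$. Let $\omega_j=[f']_j+\delta_je_j$. For large $r$ there is a smooth function $V=F+O(r^{a-1})$ such that*

$$
LV=r^{a-2}(f''+a^2f)+r^{a-1}q\sum_j\omega_j\mathbf 1_{U_j}+O(\rho_{a-1}), \tag{7}
$$

$$
|X_iV|\le Cr^{a-1},\qquad |X_iX_lV|+|X_iX_lX_nV|\le C\rho_a . \tag{8}
$$

*Proof.* Outside the $U_j$, take $V=F$ and apply Lemma 2.

On $U_j$, extend $f$ smoothly across $\phi_j$ from each side. This gives functions $F_\pm$ that agree with $F$ on $\pm\eta\ge0$. Let $S(\eta)$ be smooth, equal to $0$ for $\eta\le-1$ and to $1$ for $\eta\ge1$. Put $\tilde F=F_-+S\,(F_+-F_-)$. Then $\tilde F=F$ for $|\eta|\ge1$. For $|\eta|\le1$, Taylor expansion gives

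$$
\tilde F=F_-+[f']_j\,\xi^{a-1}\eta S(\eta)+O(r^{a-2}),
$$

with the same error bound for derivatives. Consequently, on all of $U_j$,

$$
(\partial_\xi^2+\partial_\eta^2)\tilde F=r^{a-2}(f''+a^2f)+[f']_j\,\xi^{a-1}(\eta S)''+O(r^{a-2}q),
$$

$$
d_j\,\partial_\xi\tilde F=e_j\,\xi^{a-1}d_j+O(r^{a-2}q).
$$

Now solve

$$
w''=\omega_jq_0-e_jd_j-[f']_j(\eta S)'' .
$$

The right side has integral $\omega_j-e_j\delta_j-[f']_j=0$. There is therefore a bounded solution $w(\eta)$ whose first three derivatives are $O(q_0)$.

Let $\chi(\phi)$ be a cutoff supported in $U_j$ and equal to $1$ near $\phi_j$, and set $V=\tilde F+\chi\,\xi^{a-1}w(\eta)$. By (5), the added term contributes $\xi^{a-1}w''+O(\rho_{a-1})$ to $LV$. Since $(\xi^{a-1}-r^{a-1})q=O(r^{a-3})$, summing the three contributions gives (7).

The first coordinate derivatives of $V$ are $O(r^{a-1})$, and the second and third are $O(\rho_a)$. The first two derivatives of the frame are $O(q+r^{-2})$. The product rule gives (8). ∎

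Now suppose $\Gamma$ has no corners. Choose a periodic function $w(x)$ with $w''=\Phi/\ell-d$, and define $r=z+w(x)$. Then

$$
Lr=\Phi/\ell+\mathcal E, \tag{9}
$$

and all iterated derivatives of $r$ along the frame are bounded. When $\Phi\ne0$, we define $\Lambda(a)=a\Phi$. We put $\gamma_\Gamma=+\infty$ if $\Phi<0$ and $\gamma_\Gamma=-\infty$ if $\Phi>0$. The sign rule of Lemma 3 then remains valid.

To treat both processes together, let $\mathcal A=L/2$ for the diffusion and $\mathcal AV(s)=h^{-2}\big(\mathbb E_sV(s_{h^2})-V(s)\big)$ for the sampled process.

**Lemma 5.** *The following hold near $\Gamma$ for large $r$. Parts (a) and (b) assume that $m_\Gamma>0$ or $\Phi\neq0$, and apply both to the diffusion and to the sampled process with sufficiently small $h$.*

*(a) If $\Lambda(a)\ne0$, there is $V_a\asymp r^a$ with $|\nabla V_a|\le Cr^{a-1}$ and $\operatorname{sgn}(\Lambda(a))\,\mathcal AV_a\ge cr^{a-2}$.*

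*(b) If $\Phi\le0$, there is $V_*\asymp r^2$ with $\mathcal AV_*\le C$.*

*(c) If $\Phi=0$, there is $V$ with $LV\le0$ and $V\to\infty$ as $r\to\infty$.*

*Moreover, the diffusion never reaches $\Gamma$.*

*Proof.* Suppose first that $\Gamma$ has corners. Expand $V$ along the flow of $X_u$ to second order. Assumption 3 and (8) give, for the sampled process,

$$
\mathcal AV=\tfrac12LV+O(h\rho_a). \tag{10}
$$

For (a), apply Lemma 4 to the positive solution of (6). Both main terms of (7) have the sign of $\Lambda(a)$, so $\operatorname{sgn}(\Lambda(a))\,LV_a\ge c\rho_a$. By (10), the bound persists for small $h$.

For (b), take $a=2$ and a positive $f$ that equals $1$ on the rays, with peaks there so sharp that every $\omega_j<0$. Then $\mathcal AV_*\le C-(c-Ch)rq$.

For (c), the charges sum to zero, so there is a periodic piecewise linear $f$ with $[f']_j=-\delta_j$. Lemma 4 with $a=0$ gives $V_0=\log r+O(1)$ and $LV_0=O(\rho_{-1})$. Since $\Lambda(-1/2)>0$, we also have $LV_{-1/2}\ge c\rho_{-1/2}$. Take $V=V_0-V_{-1/2}$.

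If $\Gamma$ has no corners, take $V_a=r^a$ and $V_*=r^2$. By (9) and the same Taylor expansion,

$$
\mathcal Ar^a=\tfrac12ar^{a-1}\big(\Phi/\ell+o(1)+O(h)\big),
$$

which gives (a) and (b). For (c), use $L\log r=\mathcal E-|\nabla r|^2/r^2$ and $|\nabla r|^2\ge1-o(1)$.

Finally, Lemma 4 with $F=r$, or (9), gives a function comparable to $r$ on which $L$ is bounded. This excludes reaching $\Gamma$ in finite time. ∎

### D. The Four-Corner Threshold

**Theorem 2.** *Under Assumptions 1–3, consider the standard basis.*

*(a) If $m\le3$, the diffusion is transient, and its Euclidean distance to the outer boundary tends to zero almost surely.*

*(b) If $m\ge4$, the diffusion is recurrent.*

*If $m\ne4$, the same conclusions hold for the sampled process for all sufficiently small $h$.*

*Proof.* By (3) and (4), every obstacle has $\Phi_\Gamma<0$, and the outer curve has $\Phi=(4-m)\pi/2$.

We first show that a component with $\Phi<0$ cannot retain the process. Choose $0<a<\gamma_\Gamma$ and a large $r_1$. Until the process leaves $\{r>r_1\}$, $V_a(s_t)$ is a nonnegative supermartingale. On the event that it never leaves, $V_a(s_t)$ converges, so the path stays in a compact set. By (2) it then visits every open set, a contradiction. Thus the process leaves $\{r>r_1\}$ almost surely. For the diffusion, Lemma 5(c) gives the same conclusion when $\Phi=0$.

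In case (b), this applies to every component. Sampled steps have bounded length, so neither process can pass between neighbourhoods of different components without meeting a fixed compact set. That set is visited at arbitrarily large times, and (2) gives recurrence.

In case (a), choose $\gamma_\Gamma<a<0$ for the outer curve. Given $Q$, take $r_1$ so large that the outer region $\{r>r_1\}$ misses $Q$. In that region, $V_a(s_t)$ is a positive supermartingale. The function $V_a$ tends to zero as $r\to\infty$, and is bounded below at the possible exit points. By optional stopping, there is an open set $O$ from which the probability of ever leaving the region is at most $1/2$.

By (2), each visit to $Q$ is therefore followed, with probability at least $p/2$, by a final departure within time $t_0$. The strong Markov property shows that $N_Q(\infty)<\infty$ and that the visits to $Q$ eventually stop. As $Q$ is arbitrary, the process approaches a single boundary component. We have shown that this cannot be an obstacle. ∎

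**Example 1.** The diffusion is transient in a disc, a half-disc and any triangle, even after obstacles are added. Cutting one corner off a triangle makes it recurrent, however small the cut. The 2D-StaticEnv task of [1], a box containing a circular obstacle, lies exactly at the threshold.

**Remark 1.** If the actions have covariance $\Sigma$, then (8) shows that the error in (10) is $O((h+\|\Sigma-I\|)\rho_a)$, and similarly for components without corners. For $m\ne4$, the conclusions for the sampled process therefore persist under sufficiently small anisotropy.

### E. Time Spent in the Interior

Recurrence does not say how often the agent returns. The roots $\gamma_\Gamma$ determine this.

**Theorem 3.** *Under Assumptions 1–3, consider the standard basis. Let $m\ge4$ and $\gamma=\min_\Gamma\gamma_\Gamma$. Then $\gamma=0$ if $m=4$, and $0<\gamma<1-4/m$ if $m\ge5$. The diffusion satisfies*

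$$
N_Q(t)=t^{\gamma/2+o(1)}\qquad(t\to\infty).
$$

*For each $\varepsilon>0$ and all sufficiently small $h$, the sampled process satisfies $t^{\gamma/2-\varepsilon}\le N_Q(t)\le t^{\gamma/2+\varepsilon}$ for large $t$.*

*Proof.* Every obstacle has $\gamma_\Gamma>0$, and the outer curve has $-\Phi/\Theta=1-4/m$. The bounds on $\gamma$ follow from Lemma 3.

Extend the coordinates $r$ of all components to a smooth function $r\ge1$ on $D$. Join the functions $V_*$ into a smooth positive function on $D$. Then $\mathcal AV_*\le C$ everywhere, so

$$
\mathbb E\,r(s_t)^2\le C(1+t). \tag{11}
$$

*Lower bound.* For $\gamma=0$, the bound follows from (2). Otherwise fix $0<a<\gamma$, and join the functions $V_a$ into a smooth positive function $V$. For some compact $Q'$,

$$
\mathcal AV\le-cr^{a-2}+C\mathbf 1_{Q'} .
$$

Dynkin's formula with localization, Jensen's inequality and (11) give

$$
V(s_0)+CN_{Q'}(t)\ge c\int_0^t\mathbb E\,r(s_\tau)^{a-2}d\tau\ge c\int_0^t(1+\tau)^{a/2-1}d\tau .
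$$

By (2), $N_Q(t)\ge ct^{a/2}$ for large $t$.

*Upper bound.* Fix $\gamma<a<1$ and a component with $\gamma_\Gamma=\gamma$, so that $\Lambda(a)>0$. Let $Y=(V_a-M)_+$ near that component and $Y=0$ elsewhere. Take $M$ so large that $Y=0$ on $Q$ and $\mathcal AV_a\ge0$ on the support of $Y$.

Then $Y(s_t)$ is a submartingale. For the sampled process this follows from convexity of the positive part. For the diffusion it follows from Tanaka's formula, since $\nabla V_a$ is bounded. Applying (2) with $O=\{Y>1\}$ gives

$$
\mathbb E_sY(s_{t_0})-Y(s)\ge p\,\mathbf 1_Q(s)\qquad\text{for all }s\in D .
$$

Integrating along the process and using (11), we obtain

$$
pN_Q(t)\le\int_t^{t+t_0}\mathbb E\,Y(s_\tau)\,d\tau\le C(1+t)^{a/2}.
$$

For the diffusion, let $a\to\gamma$ from both sides. For the sampled process, first fix the two values of $a$ within $\varepsilon$ of $\gamma$, and then take $h$ small. ∎

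**Example 2.** Take a regular $m$-gon with $m\ge5$, $G=I$ and equal slopes $\beta_i$. The edges have charge $0$. The corners have charge $2\pi/m-\pi/2$, and their rays lie midway between the edge rays. Use $f=\cos\gamma(\phi-\phi_j)$ within $\pi/4$ of each edge ray $\phi_j$. With $\Lambda=0$, the jump condition in (6) becomes $2\tan(\gamma\pi/4)=\pi/2-2\pi/m$. Hence

$$
\frac\gamma2=\frac2\pi\arctan\Big(\frac\pi4-\frac\pi m\Big).
$$

The exponent is approximately $0.099$ for a pentagon, $0.163$ for a hexagon and $0.238$ for an octagon. It tends to approximately $0.424$ as $m\to\infty$, although the disc is transient.

## V. Extensions

The Procrustes rule is one of many ways to choose a smooth basis. In this section we determine what other choices can achieve, and then add a degree of freedom. All statements concern the diffusion.

### A. Arbitrary Tangent Bases

The next theorem places no condition on how fast the basis rotates near the boundary.

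**Theorem 4.** *Under Assumptions 1 and 2, suppose there are no obstacles.*

*(a) If $m\le3$, the diffusion is transient for every basis.*

*(b) If $m\ge4$, every basis satisfies*

$$
N_Q(t)\le t^{\frac12-\frac2m+o(1)},
$$

*and some basis attains this exponent.*

*Proof.* Gradients, lengths and areas refer to $g$ unless stated otherwise.

*Step 1: the flux does not depend on the basis.* For the standard basis, Lemma 2 shows that $\operatorname{div}b=\mathcal E$ on the $U_j$ and $\operatorname{div}b=O(r^{-3})$ elsewhere. If $m=0$, it is $\mathcal E$ throughout. The flux of $b$ through $\{r=R\}$ tends to the sum of the charges. Therefore

$$
\int_D|\operatorname{div}b|<\infty,\qquad\int_D\operatorname{div}b=\Phi=2\pi-\frac{m\pi}2 . \tag{12}
$$

Changing the sign of $X_2$ does not change $L$, so we may assume that any other basis is a rotation of the standard one. By (1), a rotation adds a divergence-free field to $b$. Thus (12) holds for every basis.

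*Step 2: a level-set inequality.* Fix a basis and a small $\varepsilon>0$. Let $D_0=D\setminus\{r>r_1\}$, with $r_1$ so large that $Q\subset D_0$ and $\int_{D\setminus D_0}|\operatorname{div}b|\le\varepsilon$. If $m\ge4$, we also require Dirichlet integrals on $\{r>r_1\}$ in the flat cone metric to be at most $1+\varepsilon$ times those in $g$. Lemma 2 allows this.

For $0<\lambda\le1$ and $R>r_1+2$, kill the diffusion at rate $\lambda$ and on reaching $\{r=R\}$. Let $v(s)$ be the probability of being killed before reaching $D_0$. Then $v=0$ on $D_0$, we set $v=1$ on $\{r\ge R\}$, and in between

$$
Lv=-2\lambda(1-v).
$$

Put $\kappa=\oint_{r=r_1}|\nabla v|$, using the gradient from outside $D_0$, and let $\Omega_\tau=\{r>r_1,\ v<\tau\}$. The constants below do not depend on $\lambda$ or $R$.

For $0<\tau<1$, the function $(\tau-v)_+=\tau-\min(v,\tau)$ has compact support. Integration by parts and (12) give

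$$
\int_{\Omega_\tau}b\cdot\nabla v=\int_D(\tau-v)_+\operatorname{div}b\ \ge\ \tau(\Phi-\varepsilon).
$$

Now integrate the equation for $v$ over $\Omega_\tau$. With $\psi=\varepsilon-\Phi$, we obtain for almost every $\tau$

$$
\oint_{v=\tau}|\nabla v|+2\lambda(1-\tau)\,|\Omega_\tau|\ \le\ \kappa+\psi\tau . \tag{13}
$$

*Step 3: a lower bound on $\kappa$.* We claim that $\kappa\ge c\lambda^{p_*}$, where

$$
p_*=0\ \text{ if }m\le3,\qquad p_*=\frac{(1+\varepsilon)\psi}{2\Theta}\ \text{ if }m\ge4 .
$$

If $m\le3$, then $\psi<0$ for small $\varepsilon$, and (13) gives the claim at once.

Let $m\ge4$, so that $\psi>0$. We may assume $\kappa\le1$. Then (13) gives $|\Omega_{1/2}|\le C/\lambda$. Define

$$
M=\log\Big(1+\frac\psi{2\kappa}\Big),\qquad\varphi=1-\frac1M\log\Big(1+\frac{\psi\min(v,1/2)}{\kappa}\Big).
$$

The coarea formula and (13) yield

$$
\int|\nabla\varphi|^2\le\frac1{M^2}\int_0^{1/2}\frac{\psi^2\,d\tau}{\kappa+\psi\tau}=\frac\psi M .
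$$

Regard $\varphi$ as a function on the full cone, equal to $1$ for $r\le r_1$. The map $\zeta=r^{2\pi/\Theta}e^{2\pi\mathrm i\phi/\Theta}$ takes the cone conformally to the plane, so it preserves Dirichlet integrals. By Theorem 1, the planar area $A_1$ of $\{\varphi>0\}$ satisfies

$$
A_1\ge c\exp\Big(\frac{4\pi M}{(1+\varepsilon)\psi}\Big).
$$

The area density of the cone is a constant multiple of $|\zeta|^{\Theta/\pi-2}$. This is nondecreasing in $|\zeta|$ because $\Theta\ge2\pi$. Among sets of planar area $A_1$, the centred disc therefore has the least cone area, namely $cA_1^{\Theta/2\pi}$. Hence

$$
c\,e^{M/p_*}\le C+|\Omega_{1/2}|\le C/\lambda .
$$

Thus $\psi/(2\kappa)\le e^M\le C\lambda^{-p_*}$, which proves the claim.

*Step 4: counting returns.* Let $S_1=\{r=r_1+1\}$. On the fixed annulus $r_1<r<r_1+2$, we have $v\ge0$ and $|Lv|\le2\lambda$. The maximum principle with a boundary gradient estimate, followed by Harnack's inequality, gives

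$$
\kappa\le C\big(\max_{S_1}v+\lambda\big)\le C\big(\min_{S_1}v+\lambda\big).
$$

For small $\varepsilon$ we have $p_*<1$. Hence $v\ge c\lambda^{p_*}$ on $S_1$ for small $\lambda$.

The killed process therefore makes at most $C\lambda^{-p_*}$ trips from $D_0$ to $S_1$ in expectation, and each trip has bounded expected duration. Letting $R\to\infty$, we obtain

$$
\int_0^\infty e^{-\lambda t}\,dN_Q(t)\le C\lambda^{-p_*}.
$$

For $m\le3$, let $\lambda\to0$ to get (a). For $m\ge4$, take $\lambda=1/t$. As $\varepsilon\to0$, the exponent $p_*$ tends to $-\Phi/(2\Theta)=1/2-2/m$.

*Step 5: an optimal basis.* For $m=4$, the standard basis attains the exponent. For $m\ge5$, we spread the charges evenly around the cone. Modify each $\theta_j$ by $\mathcal E$ so that it is constant near the two sides of $U_j$, and extend its differential by zero. The closed form

$$
-\sum_jd\theta_j-\frac\Phi\Theta\,d\phi
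$$

has period $\sum_j\delta_j-\Phi=0$. For large $r$ it therefore equals $d\vartheta$ for a smooth function $\vartheta$, which we extend to $D$.

Rotate the standard basis through $\vartheta$. By (1), this cancels the drifts $d_j\partial_\xi$ and adds, to leading order, the drift $\Phi(\Theta r)^{-1}\partial_r$. The new operator satisfies

$$
Lr^a=a\big(a+\Phi/\Theta+O(1/r)\big)r^{a-2}.
$$

Thus, for large $r$, we have $Lr^2\le C$, and $Lr^a\le-cr^{a-2}$ whenever $0<a<1-4/m$. The first bound excludes reaching the boundary and gives (11). The lower-bound argument of Theorem 3 now applies with $V=r^a$. ∎

By Theorem 3, the standard basis is strictly suboptimal for every obstacle-free safe set with $m\ge5$. The loss can be small. For the hexagon of Example 2, the exponent is about $0.163$, against the optimum $1/6$.

### B. Winding the Reference Frame Around an Obstacle

When there are several boundary components, a change of basis can move flux from one to another.

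**Proposition 1.** *Under Assumptions 1 and 2, let $s_o$ lie inside an obstacle, and let $R(s)$ be the rotation through $\arg(s-s_o)$. With the reference frame $TR(s)$ in place of $T$, the diffusion is recurrent. Consequently, a recurrent basis exists if and only if $m\ge4$ or there is an obstacle.*

*Proof.* By Lemma 1, the frame is $GH^{-1/2}R=(GR)(R^\top HR)^{-1/2}$. This is the standard frame for the input matrix $GR$, which is smooth and invertible near $\mathcal C$. Lemmas 2–5 therefore apply, with $n_i$ replaced by $R^\top n_i$.

This replacement subtracts from $\nu_\Gamma$ the winding number of $\Gamma$ about $s_o$. The outer curve and the chosen obstacle now have $\nu_\Gamma=0$, and the other obstacles still have $\nu_\Gamma=-1$. By (3), every $\Phi_\Gamma\le0$, so the proof of Theorem 2(b) applies. The last statement follows from Theorems 2(b) and 4(a). ∎

### C. An Additional Joint

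**Proposition 2.** *Add to a system satisfying Assumptions 1 and 2 a velocity-controlled coordinate $s_3$, subject only to constant lower and upper limits, with slack functions as in Assumption 2. With the standard basis, the resulting three-dimensional diffusion is transient for every $m$.*

*Proof.* The proof of Lemma 1 is valid in any dimension, and here $H$ is block diagonal. The planar diffusion and $s_3$ are therefore independent. In its arclength coordinate, $s_3$ is a Brownian motion on $\mathbb R$. It lies in a given compact interval with probability at most $C(1+t)^{-1/2}$.

The expected time in a compact interior set is thus at most $C\int_0^\infty(1+t)^{-1/2}dN_Q(t)$ for some $Q$. By Theorems 2 and 3, $N_Q(t)=O(t^{a/2})$ for some $a<1$, so the integral is finite. ∎

## VI. Discussion and Conclusions

### A. Connections to the Gauss–Bonnet Theorem

The structure equation of an orthonormal frame says that $\operatorname{div}b$ is the Gaussian curvature of $g$. Equation (12) is therefore a Gauss–Bonnet formula in which every corner counts as a right angle. This explains why the slack gains and the shape of the safe set can change the exponent $\gamma$ but cannot move the threshold. In the absence of obstacles, a change of basis can only redistribute the drift, since its total flux is the total curvature.

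### B. Limitations

The results describe centred, isotropic exploration. A trained policy with nonzero mean can behave differently, as can the directional controller of [4]. We analyze the continuous-time controller to which the safety theory of [1] applies. Implementations update it at a finite rate and bound the slack below by a tolerance, and both changes matter very close to the boundary.

The statements are asymptotic, their constants depend on the geometry, and we report no experiments. Recurrence of the sampled process at $m=4$ remains open, because the error in (10) exceeds the margin available in Lemma 5(c). System drift, underactuation and coupled constraints in higher dimensions are not covered.

### C. Conclusions

For the planar systems considered here, the standard ATACOM exploration diffusion is recurrent exactly when the outer boundary has at least four corners. Even then, the expected fraction of time spent in any compact interior region tends to zero. Without obstacles, no smooth orthonormal basis restores recurrence below four corners or prevents this fraction from vanishing. Sustained exploration of the interior in that setting requires more than tuning the slack functions or the basis.
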